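# A short proof that non-dominated spanning trees can be enumerated with polynomial delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a connected graph with $n$ vertices and $m$ edges, each weighted by a closed interval. Davot, Destercke and Savourey stated that its $t$ non-dominated spanning trees can be enumerated in time $\mathcal O(t(m^3n+m^2n^2))$. We give a short, self-contained proof of this bound, using Kruskal's algorithm with one extra line. After the edges are sorted, the algorithm runs in linear space with delay $\mathcal O(m^2n)$, or $\mathcal O(mn\,\alpha(n))$ with a union-find structure, where $\alpha$ is the inverse Ackermann function. The proof also applies to matroids given by an independence oracle.

## 1 Introduction

When the costs of a combinatorial problem are known only up to intervals, several solutions may each be optimal for some choice of the costs. One can then select a robust solution, or list all the solutions that no other one beats under every choice. This paper concerns the second task, for spanning trees.

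Yaman, Karaşan and Pınar [9] characterised the trees that are minimum for some choice of the costs. Davot, Destercke and Savourey [2] took up the enumeration problem. Their main result, Corollary 2, is that the $t$ non-dominated trees can be listed in time $\mathcal O(t(m^3n+m^2n^2))$. Their argument studies cores of cut-sets, characterises the possible and the necessary edges of an arbitrary partial solution, and designs a subroutine for each kind of edge. With Vu, they later treated matroids [3]. Only the abstract of [3] was available to us, so our detailed comparisons are with [2]. For a different model, with imprecisely weighted criteria, Benabbou and Perny [1] obtain possibly optimal trade-offs by generalising Prim's algorithm.

We decide the edges *by increasing lower bound*. In this order, an edge may be taken exactly when it closes no cycle, and rejected exactly when the edges not rejected keep one monotone property. Correctness then follows from two short lemmas and an induction, and the running time improves on the bound of [2]. We prove that bound for our own algorithm. The algorithm printed in [2] branches on an arbitrary edge, and with that freedom it can output a dominated tree (Section 5).

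Several ingredients are known. Backtracking without dead ends is a classical way to list spanning trees [6,7]. Lemma 1 is in substance the characterisation of [9], combined with the usual optimality condition for minimum spanning trees. Lemma 2 is an interval form of the classical cycle rule. Our rejection test is essentially the necessity test of [2, Algorithm 2], and Merino and Soto [5] use conditions of a similar kind to classify single elements of a matroid. Our contribution is to combine these with the fixed order, which removes the need for cores and for an analysis of general partial solutions. Everything needed for correctness is proved below.

Section 2 fixes the notation and Section 3 contains the two lemmas. Section 4 gives the algorithm and the theorem. Section 5 uses a small example to show why the order matters.

## 2 Notations and problem description

### 2.1 Graph

Throughout, $G=(V,E)$ is a connected undirected graph with $n\ge 2$ vertices and $m\geq n-1$ edges. Parallel edges are allowed. We identify trees, forests, paths and cycles with their edge sets, and write $H+e$ for $H\cup\{e\}$ and $H-e$ for $H\setminus\{e\}$.

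### 2.2 Imprecise weights and problem description

Each edge $e$ carries a closed interval $\Omega(e)=[\underline\omega_e,\overline\omega_e]$, which may be a single point. Endpoints can be compared in constant time. A *realization* $R$ picks a value $R(e)\in\Omega(e)$ for every edge, and $R(H)=\sum_{e\in H}R(e)$.

A spanning tree $T'$ *dominates* a spanning tree $T$ if $R(T')<R(T)$ for every realization $R$. The task is to list the set $\mathcal T(G,\Omega)$ of non-dominated spanning trees, whose size we denote by $t$. The *delay* of an enumeration is the longest time spent before the first output, between two consecutive outputs, or after the last one.

## 3 Preliminary results

The proof rests on one definition, which applies to arbitrary sets of edges.

**Definition 1.** For $H\subseteq E$ and $f\in E$, let
$$H[f]=\{e\in H\mid \underline\omega_e\le\overline\omega_f\}.$$
The set $H$ is *admissible* if, for every $f\in E$, the ends of $f$ are joined by a path in $H[f]$.

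Three facts are immediate. The set $E$ is admissible, since $f\in E[f]$. Every superset of an admissible set is admissible. Finally, an admissible set connects all the vertices, because $G$ is connected.

**Lemma 1.** *A spanning tree $T$ is non-dominated if and only if it is admissible.*

*Proof.* Suppose that $T$ is not admissible. Then, for some edge $f$, the path of $T$ between the ends of $f$ contains an edge $e$ with $\overline\omega_f<\underline\omega_e$. This path is not the single edge $f$, so $f\notin T$. Hence $T-e+f$ is a spanning tree, and it dominates $T$.

Suppose now that $T$ is admissible. Let $R$ take the lower bounds on $T$ and the upper bounds elsewhere. Among the minimum spanning trees for $R$, choose $T'$ sharing the most edges with $T$. Assume that there is an edge $f\in T'\setminus T$. Since $T[f]$ joins the ends of $f$, some edge $e\in T[f]$ links the two components of $T'-f$. We have $e\neq f$, so $e\notin T'$, and
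$$R(e)=\underline\omega_e\le\overline\omega_f=R(f).$$
Thus $T'-f+e$ is a minimum spanning tree sharing more edges with $T$, a contradiction. So $T=T'$ is minimum for $R$, and no tree dominates it. □

**Lemma 2.** *Let $H$ be admissible, let $C\subseteq H$ be a cycle, and let $e$ be an edge of $C$ with largest lower bound. Then $H-e$ is admissible.*

*Proof.* Let $f\in E$. If $e\notin H[f]$, deleting $e$ does not change $H[f]$. If $e\in H[f]$, then $C\subseteq H[f]$ by the choice of $e$. Deleting an edge of a cycle disconnects nothing, so the ends of $f$ remain joined. □

## 4 Enumerating algorithm

### 4.1 The algorithm and its correctness

Number the edges so that $\underline\omega_{e_1}\le\dots\le\underline\omega_{e_m}$, breaking ties arbitrarily. Let $U_i=\{e_i,\dots,e_m\}$ be the set of edges still undecided at step $i$, with $U_{m+1}=\varnothing$. The enumeration starts with the call `enumeration(∅, 1)`.

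**Algorithm 1:** `enumeration(F, i)`

```
1  if i = m + 1 then display F
2  else if F + e_i contains a cycle then
3      enumeration(F, i + 1)
4  else
5      enumeration(F + e_i, i + 1)
6      if F ∪ U_{i+1} is admissible then enumeration(F, i + 1)
```

Without line 6, this is Kruskal's algorithm [4] applied to the lower bounds.

**Lemma 3.** *Let $F\subseteq E\setminus U_i$ be a forest such that $F\cup U_i$ is admissible. The call* `enumeration(F, i)` *displays exactly the trees $T\in\mathcal T(G,\Omega)$ with $T\setminus U_i=F$, each of them once.*

*Proof.* We use downward induction on $i$. If $i=m+1$, then $F$ is an admissible forest, hence a spanning tree, and it is non-dominated by Lemma 1. If $i\le m$, we split the required trees into two classes.

*Trees containing $e_i$.* There are none unless $F+e_i$ is a forest, which is exactly when the call $(F+e_i,\,i+1)$ is made. That call satisfies the hypothesis, because $(F+e_i)\cup U_{i+1}=F\cup U_i$. By induction it displays this class.

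*Trees avoiding $e_i$.* These are admissible subsets of $F\cup U_{i+1}$, by Lemma 1. So there are none unless $F\cup U_{i+1}$ is admissible. By induction, it suffices to check that the call $(F,\,i+1)$ is made exactly when this set is admissible. If $F+e_i$ is a forest, line 6 ensures this. Otherwise $e_i$ closes a cycle with edges of smaller index, so it has the largest lower bound on that cycle. Then $F\cup U_{i+1}$ is admissible by Lemma 2, and line 3 makes the call. □

### 4.2 The main result

**Theorem 1.** *Let $G$ be a connected graph with closed interval weights $\Omega$. After the edges are sorted, in time $\mathcal O(m\log m)$, Algorithm 1 enumerates $\mathcal T(G,\Omega)$ without repetition, in space $\mathcal O(m)$ and with delay $\mathcal O(m^2n)$. In particular, $\mathcal T(G,\Omega)$ can be enumerated in time $\mathcal O(t(m^3n+m^2n^2))$.*

*Proof.* Since $E$ is admissible, correctness is Lemma 3 with $F=\varnothing$ and $i=1$.

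Every call with $i\le m$ makes a recursive call. So, after a tree $T$ is displayed, the recursion climbs back until a test of line 6 succeeds, and then descends straight to the next display. If no test succeeds, the algorithm stops. The climb performs at most one admissibility test per edge of $T$, since line 6 is reached only on returning from line 5. A descent, including the initial one, performs at most $m$ cycle tests and no admissibility test.

A cycle test takes time $\mathcal O(n)$, as $|F+e_i|\le n$. An admissibility test takes time $\mathcal O(m^2)$, with one graph search for each edge $f$. The delay is therefore $\mathcal O(m^2n)$. The recursion has depth $m+1$ and $F$ can be kept on a single stack, so the space is $\mathcal O(m)$. Finally, a display occurs, so $t\ge1$ and the total time is $\mathcal O(tm^2n)$. □

This completes the proof of the bound of [2]. The next two results are complements.

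**Corollary 1.** *In Theorem 1, the delay can be reduced to $\mathcal O(mn\,\alpha(n))$.*

*Proof.* During preprocessing, also sort the edges by upper bound. To test a set $H$, scan the edges $f$ in that order. The sets $H[f]$ are then increasing prefixes of $H$ in the order of lower bounds. Maintain their components in a union-find structure, and check for each $f$ that its ends lie in one component. This takes $\mathcal O(m)$ operations on $n$ elements, hence time $\mathcal O(m\,\alpha(n))$ by Tarjan's bound [8]. □

**Corollary 2.** *Consider a matroid of rank $r$ on $m$ elements, given by an independence oracle and weighted by closed intervals. Its non-dominated bases can be enumerated without repetition, with a delay of at most $m(2r+1)$ oracle calls.*

*Proof.* Read "basis", "independent set" and "circuit" for "spanning tree", "forest" and "cycle". Call $H$ admissible if $f\in\operatorname{cl}(H[f])$ for every element $f$, where $\operatorname{cl}$ is the closure. The three facts after Definition 1 still hold, the last one saying that $H$ spans the matroid. The steps about paths become the following.

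- In the first half of Lemma 1, if $f\notin\operatorname{cl}(T[f])$, then $f\notin T$ and the circuit in $T+f$ contains some $e\in T\setminus T[f]$. Thus $T-e+f$ is a basis dominating $T$.
- In the second half, $f$ lies in $\operatorname{cl}(T[f])$ but not in $\operatorname{cl}(T'-f)$. So some $e\in T[f]$ lies outside $\operatorname{cl}(T'-f)$, and $T'-f+e$ is a basis.
- In Lemma 2, deleting an element of a circuit contained in $H[f]$ does not change the closure of $H[f]$.

Lemma 3 is unchanged. In the scan of Corollary 1, maintain greedily a maximal independent subset of $H[f]$. An admissibility test then uses at most $2m$ oracle calls. As in Theorem 1, the delay consists of at most $r$ such tests and $m$ independence tests. □

## 5 A numerical example

Take the graph on $\{1,2,3,4\}$ with the following weights.

| Edge | 12 | 13 | 23 | 14 | 24 |
|---|---|---|---|---|---|
| Interval | $[0,0]$ | $[0,0]$ | $[0,0]$ | $[0,2]$ | $[1,1]$ |

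By Lemma 1, six of its eight spanning trees are non-dominated: those made of two edges of the triangle $123$ and one edge at vertex $4$. The tree $D=\{13,14,24\}$ is dominated by $\{12,13,14\}$.

Algorithm 3 of [2] may branch on any undecided edge. Suppose that it includes $13$, then $24$, then $14$. Its necessity test forces no edge along the way. Its possibility test accepts an edge $f$ unless the ends of $f$ are joined by included edges and edges $e$ with $\overline\omega_e<\underline\omega_f$. Each of the three edges passes this test in turn, so the dominated tree $D$ is displayed.

The cause is the exchange statement [2, Lemma 2]. The edge $14$ is in the core of the cut-set $\{12,13,14\}$, meaning that no interval of this cut-set lies strictly below its own. That lemma would therefore allow $14$ to replace $12$ in the non-dominated tree $\{12,13,24\}$, but the result is $D$. These remarks concern the manuscript of [2] that includes the proofs, and we make no such claim about [3].

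Our algorithm decides $24$ last. Before that, it cannot reject both $12$ and $23$, since $\{13,14,24\}$ is not admissible, and so it never reaches $D$.

## 6 Conclusions

By Lemmas 1 and 2, the non-dominated spanning trees are the minimal members of an upward-closed family of edge sets. When the edges are taken by increasing lower bound, a membership test for this family is all that Kruskal's algorithm needs in order to list them. Our implementation restarts each test from scratch, and it would be interesting to know how far the delay can be lowered by sharing work between tests.
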